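\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\step}[1]{\bigskip\noindent\textbf{#1}}

\title{Linear Proximity Gaps and Constant Lists up to Capacity\\
on Multiplicative Subgroups, for Almost All Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $\eta>0$. We prove that at distance $\eta$ below capacity, Reed--Solomon codes on the $n$th roots of unity have lists of size $O_\eta(1)$ and only $O_\eta(n)$ exceptional points on any line, in every characteristic outside a set of $n^{O_\eta(1)}$ primes. This covers almost all primes $p\equiv1\pmod n$ below $n^A$, once $A$ is large in terms of $\eta$. Outside a similar set of primes, a list of bounded size can exceed the generalized Singleton bound by a constant only if its agreement sets correlate with the cosets of a subgroup of bounded index. The constants are not effective.
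\end{abstract}

\section{Introduction}

Let $\mathcal C$ be a Reed--Solomon code of length $n$ and rate $\rho$, and let $\delta=1-\rho-\eta$. The proximity gaps problem of \cite{BCIKS} asks how many points of a line $f+zg$ can be $\delta$-close to $\mathcal C$ when the pair $[f,g]$ is not $\delta$-close to $\mathcal C^2$. The main case for proof systems is a multiplicative subgroup of a prime field, usually of order $2^t$. For these codes Krachun, Kazanin and Hab\"ock \cite{KKH} and Kambir\'e \cite{Kam} used unions of cosets to obtain $2^{\Omega(1/\eta)}$ such points, with $\eta=\Theta(1/\log n)$ and $p\le n^A$. In \cite[Appendix A.5]{Stwo} it was conjectured that over prime fields the list size is bounded in terms of $\rho$ and $\eta$ alone, and a companion conjecture was made for curves. Two questions remain for subgroups. Do bounds of this kind hold, and are cosets the only source of counterexamples?

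The work of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} and Jeronimo \cite{Jer}, see also \cite{HKS}, bounds both the list size and the number of exceptional points by $n^{O_\eta(1)}$ on every domain in a prime field. The exponent grows rapidly as $\eta\to0$. Alrabiah, Goyal and Guruswami \cite{AGG} found lists of polynomial size at a constant gap for full-length codes, so the conjecture of \cite{Stwo} is false without some restriction. Near capacity, constant lists or linearly many exceptional points are known for random domains \cite{BGM,AGL,GG} and for specially chosen ones. In particular, Yuan and Zhu \cite{YZ} obtain list size $\lfloor(1-\rho)/\eta\rfloor$ on intervals and on suitable geometric progressions. The coset construction shows that their conclusion fails on subgroups of order $2^t$. For those subgroups we know of no bound near capacity better than $n^{O_\eta(1)}$.

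We answer both questions for almost all primes. Given $\eta$ and $n$, we exclude at most $n^{O_\eta(1)}$ characteristics. In all others, the code on the $n$th roots of unity has list size $O_\eta(1)$ and satisfies mutual correlated agreement with $O_\eta(n)$ exceptional points (Theorem~\ref{thm:main}). Both bounds have the best possible order in $n$. By Linnik's theorem they hold for almost all primes $p\equiv1\pmod n$ below $n^A$, for $A$ large in terms of $\eta$. Theorem~\ref{thm:inverse} is an inverse theorem: a list of bounded size whose agreement sets are evenly spread over the cosets of a certain subgroup of bounded index obeys, up to a small error, the same bound as on a generic domain. Our constants come from compactness. We do not obtain the dependence $2^{O(1/\eta)}$, and we do not certify any particular prime.

The proof has two parts. The first treats the complex numbers. There a counterexample leads to a stationary random holomorphic curve in a Grassmannian, and we show that this curve is periodic. This is an analogue of Szeg\H o's theorem that a finitely valued sequence with a spectral gap is periodic; see \cite{BSW}. The second part lifts counterexamples from characteristic $p$ to $\CC$. As in \cite{Kam}, bad primes divide certain nonzero integers, and we compare their number with Linnik's theorem. However, there are exponentially many agreement patterns and only polynomially many primes, so a union bound is useless. We first describe each counterexample by a bounded number of field elements, using a differential equation. The construction of that equation follows Yuan and Zhu \cite{YZ}, who extended the interpolation method of \cite{BCPZZ} to the minors of a reduced basis and used it to study the distribution of roots. We prove the version we need.

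\section{Statement of the Results and Proof}

We write $\mathrm{RS}[\F,\mathcal D,k]$ for the evaluations on $\mathcal D$ of polynomials of degree less than $k$, and $\Delta$ for relative Hamming distance. Given words $f,g$ and a radius $\delta$, call $z\in\F$ \emph{exceptional} if there is a set of at least $(1-\delta)n$ points on which $f+zg$ agrees with a codeword but $[f,g]$ does not agree with a pair of codewords. If $\Delta([f,g],\mathcal C^2)>\delta$, then every $z$ with $\Delta(f+zg,\mathcal C)\le\delta$ is exceptional.

\begin{framed}
\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there are constants $L,B,A_0$ and, for every $n\ge2$, a set $\mathcal E_n$ of at most $n^B$ primes with these properties.
\begin{itemize}
\item For fixed $A\ge A_0$ and all large $n$, there are primes $p\le n^A$ with $p\equiv1\pmod n$, and at most a fraction $1/n$ of them lie in $\mathcal E_n$.
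\item Let $\F$ be a field whose characteristic is not in $\mathcal E_n$, and let $\omega\in\F$ have order $n$. Let $\mathcal D=\langle\omega\rangle$, $1\le k\le(1-\eta)n$, $\mathcal C=\mathrm{RS}[\F,\mathcal D,k]$ and $\delta=1-\frac kn-\eta$. Then for all $f,g\in\F^{\mathcal D}$:
\begin{enumerate}
\item[(a)] at most $L$ codewords are within distance $\delta$ of $f$;
\item[(b)] at most $Ln$ values $z\in\F$ are exceptional;
\item[(c)] if $\Delta([f,g],\mathcal C^2)\ge\delta+\eta/2$, at most $L$ values $z$ satisfy $\Delta(f+zg,\mathcal C)\le\delta$.
\end{enumerate}
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:inverse}
For all $\ell\ge1$ and $\eps>0$ there are positive integers $s,B$ and, for every $n\ge2$, a set of at most $n^B$ excluded characteristics, outside which the following holds. Let $\omega\in\F$ have order $n$, let $\mathcal D=\langle\omega\rangle$ and $w\in\F^{\mathcal D}$, and let $P_0,\dots,P_\ell$ be distinct polynomials of degree less than $k\le n$. Put $T(x)=\{i:P_i(x)=w(x)\}$. Let $\beta$ be the average, over the cosets of $\langle\omega^s\rangle$ in $\mathcal D$, of the total variation distance between the distributions of $T$ on the coset and on $\mathcal D$. Then
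\[
\sum_{i=0}^{\ell}\bigl(1-\Delta(P_i,w)\bigr)\le 1+\ell\Bigl(\frac kn+\beta+\eps\Bigr).
\]
\end{theorem}
\end{framed}

With $\beta=\eps=0$ this is the generalized Singleton bound, which generic domains attain \cite{BGM}. If $\gcd(n,s)=1$ then $\beta=0$. Hence the list size in Theorem~\ref{thm:main}(a) can be taken to be $\lfloor1/\eta\rfloor$ when all prime factors of $n$ are large in terms of $\eta$.

Some characteristics must be excluded in general, because the lists of \cite{AGG} restrict to the subgroup $\F_p^\times$. The order $n$ in (b) is also necessary. Take $f=g=0$ on $\lceil(1-\delta)n\rceil-1$ points, and $f(x)=-x$, $g(x)=1$ at the other points $x$. Then each of those other points is an exceptional value of $z$.

\step{Setting parameters.}
A \emph{configuration} is a tuple $\mathcal U=(U_1,\dots,U_R)$ of subspaces of $\F^m$. A \emph{pattern} is a map $\tau:\Z/n\to[R]$. Given $\omega$ of order $n$, a \emph{solution} is a nonzero $F\in\F[X]^m$ with
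\[
F(\omega^j)\in U_{\tau(j)}\qquad\text{for all }j\in\Z/n .
\]
Its degree is the largest degree of a coordinate. For a nonempty set $\mathcal K$ of complex configurations and a probability vector $\nu$ on $[R]$, put
\[
\lambda(\nu)=\min_{\mathcal U\in\mathcal K}\ \min_{0\ne V\subseteq\CC^m}\ \sum_{i=1}^R\nu_i\Bigl(1-\frac{\dim(V\cap U_i)}{\dim V}\Bigr).
\]
This is a minimum of finitely many linear forms with coefficients in $[0,1]$. It is therefore concave, and $1$-Lipschitz for total variation. Let $\nu_{s,j}$ be the distribution of $\tau$ on the coset $j+s(\Z/n)$, and let $\Lambda_s(\tau)=\E_j\lambda(\nu_{s,j})$. By concavity, $\Lambda_{s'}\le\Lambda_s$ when $s\mid s'$.

The two parts of the proof are the following propositions.

\begin{proposition}\label{prop:complex}
Let $\mathcal K$ be compact and $\eps>0$. There is an $s\ge1$ with the following property. Suppose that every image of $\mathcal U$ under a field automorphism of $\CC$ is $\mathrm{GL}_m(\CC)$-equivalent to a member of $\mathcal K$. Then for all $n,\omega,\tau$, every solution has degree at least $(\Lambda_s(\tau)-\eps)n$.
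\end{proposition}

An \emph{algebraic family} of configurations is given by $U_i(v)=\ker M_i(v)$, where the $M_i$ are fixed matrices over $\Z[v]$ and $v$ is a finite, possibly empty, tuple of parameters. We also fix $\mathfrak d\in\Z[v]$ and call $v$ \emph{admissible} if $\mathfrak d(v)\ne0$.

\begin{proposition}\label{prop:lift}
Fix an algebraic family and $\eps>0$. There is a $B$ such that for every $n\ge2$, the following holds in characteristic zero and in all but at most $n^B$ prime characteristics. If a pattern has a solution of degree at most $k\le n$, for some admissible $v$ and some $\omega$ of order $n$, then it has a complex solution of degree at most $k+\eps n$, for some admissible complex $v$ and some complex $\omega$ of order $n$.
\end{proposition}

We will use one local fact in both parts. A square matrix of power series in $X-x$ that has corank $c$ at $x$ has determinant vanishing to order at least $c$. Now let $F_1,\dots,F_r$ be independent vectors of polynomials or of entire functions. Near $x$ we can write $(F_1,\dots,F_r)=\mathsf B\mathsf T$, where $\mathsf B(x)$ has rank $r$ and $\mathsf T$ is an $r\times r$ matrix, both regular at $x$. We call the column space $\Gamma(x)$ of $\mathsf B(x)$ their \emph{span at $x$}. Its Pl\"ucker vector is obtained from $F_1\wedge\dots\wedge F_r$ by removing the common zero at $x$. If all $F_i(x)$ lie in $U$, then $\mathsf T(x)$ has rank at most $\dim(\Gamma(x)\cap U)$, so
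\begin{equation}\label{eq:order}
\operatorname{ord}_x(F_1\wedge\dots\wedge F_r)=\operatorname{ord}_x\det\mathsf T\ \ge\ r-\dim(\Gamma(x)\cap U).
\end{equation}

\step{Deducing the Theorems.}
Let $h>d$, and let $v_1,\dots,v_h\in\F^d$ be in \emph{general position}, meaning that any $d$ of them are independent. Put $\mathcal V=\{(a\cdot v_i)_{i\le h}:a\in\F^d\}$. For $T\subseteq[h]$ define
\[
U_T(v)=\{y\in\F^h/\mathcal V:\ y\text{ has a representative that vanishes on }T\}.
\]
Identify $\F^h/\mathcal V$ with the vectors whose first $d$ coordinates vanish. Then $U_T(v)$ is cut out by the equations $\det(v_i,y_i)_{i\in I}=0$ for $I\subseteq T$, $|I|=d+1$. So this is an algebraic family with $m=h-d$ and $R=2^h$, and admissibility is general position.

For $q\in[0,1]$, write $T\sim q$ when each index lies in $T$ independently with probability $q$. A \emph{mixture} is an average of these laws over a random $q$.

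\begin{lemma}\label{lem:ramsey}
For all $h,s,\eps$ there is an $L$ with the following property. Given events $S_1,\dots,S_L$ in each of $s$ probability spaces, there are $h$ indices whose events have, in each space, a joint law within total variation $\eps$ of a mixture.
\end{lemma}

\begin{proof}
Suppose there are counterexamples for all $L$. By Ramsey's theorem, for every $M\ge h$ there is a counterexample of length $M$ in which, for each $t\le M$ and in each space, all increasing $t$-tuples have joint laws within $1/M$ of one another. Pass to a subsequential limit as $M\to\infty$. We get $s$ infinite random $0/1$ sequences, each equal in law to all its subsequences. By the theorem of de Finetti and Ryll-Nardzewski \cite[Theorem 1.1]{Kal}, such a sequence is a mixture of i.i.d.\ sequences. So for some large $M$ the first $h$ indices work, a contradiction.
\end{proof}

\begin{lemma}\label{lem:stable}
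Let $0<\eps<1$ and $h\ge6d^2/\eps^3$. There is a compact $\mathcal K$ that contains a configuration equivalent to $(U_T(v))_T$ for every complex $v$ in general position, and for which $\lambda(\nu)\ge\E q-\eps$ for every mixture $\nu$.
\end{lemma}

\begin{proof}
Let $\Pi_T$ be the orthogonal projection onto $U_T^\perp$. Let $\mathcal K$ consist of all configurations with $\E_{T\sim q}\Pi_T\succeq(q-\eps)I$ for all $q$. This set is compact. The bound on $\lambda$ holds because $\dim V-\dim(V\cap U_T)$ is the rank of $\Pi_T$ on $V$, which is at least $\sum\|\Pi_Ty\|^2$, summed over an orthonormal basis of $V$.

Rescaling the $v_i$ gives an equivalent configuration, and we use Forster's scaling \cite{For}. By Cauchy--Binet and general position, $\log\det\sum_ie^{t_i}v_iv_i^*$ tends to infinity on the hyperplane $\sum t_i=0$. At its minimum all partial derivatives are equal. After replacing $v_i$ by $e^{t_i/2}v_i$, these derivatives are the diagonal entries of the projection onto $\mathcal V$. Hence $\mathcal V$ is the image of an $h\times d$ isometry $O$ whose rows have squared norm $d/h$.

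Identify $\CC^h/\mathcal V$ with $\mathcal V^\perp$, and let $P_T$ be the coordinate projection. Then $\Pi_T=P_T-Q_T$, where $Q_T$ projects onto $P_T\mathcal V$. Take a unit vector $y\in\mathcal V^\perp$ and $T\sim q$. We may assume $q\ge\eps$. The vector $b=O^*P_Ty$ has mean zero and $\E\|b\|^2\le d/h$. The matrix $G=O^*P_TO$ satisfies $\E\|G-qI\|_{\mathrm{HS}}^2\le d^2/h$. When $\|G-qI\|\le q/2$ we have $\|Q_Ty\|^2=b^*G^{-1}b\le2\|b\|^2/q$. Therefore
\[
\E\|Q_Ty\|^2\le\frac{2d}{qh}+\frac{4d^2}{q^2h}\le\eps .
\]
Since $\E\|P_Ty\|^2=q$, the configuration lies in $\mathcal K$.
\end{proof}

The next statement is a form of curve-decodability, in the sense of \cite{GG}, when $v_i=(1,z_i,\dots,z_i^{d-1})$.

\begin{proposition}\label{prop:curves}
Let $d\ge1$, $\eta\in(0,1)$ and $h\ge750d^2/\eta^3$. There are $L,B$ such that for every $n\ge2$ the following holds outside at most $n^B$ prime characteristics. Let $w:\mathcal D\to\F^d$, and let $v_1,\dots,v_L\in\F^d$ be in general position. Suppose that each $w\cdot v_i$ agrees with a polynomial $P_i$ of degree less than $k$ on at least $k+\eta n$ points. Then some $Q\in\F[X]^d$ of degree less than $k$ satisfies $P_i=Q\cdot v_i$ for $h$ indices $i$.
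\end{proposition}

\begin{proof}
Put $\eps=\eta/5$. Take $\mathcal K$ from Lemma~\ref{lem:stable}, then $s$ from Proposition~\ref{prop:complex}, then $L$ from Lemma~\ref{lem:ramsey}. Apply Lemma~\ref{lem:ramsey} to the agreement sets inside the cosets $j+s(\Z/n)$, $0\le j<s$, and call the chosen indices $1,\dots,h$. Let $\tau(j)$ be the set of $i\le h$ that agree at $\omega^j$.

On each coset, $\lambda(\nu_{s,j})$ is at least the density of the first agreement set minus $3\eps$. So $\Lambda_s(\tau)\ge k/n+2\eps$. Field automorphisms preserve general position. Hence, by Proposition~\ref{prop:complex}, all complex solutions for $\tau$ have degree at least $k+\eps n$, whatever the admissible parameters. By Proposition~\ref{prop:lift} there is no solution of degree at most $k-1$ over $\F$. But $(P_1,\dots,P_h)\bmod\mathcal V$ satisfies all the constraints. It must be zero, which is the claim.
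\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:curves} with $d=1$, $v_i=1$ and gap $\eta/2$. It shows that at most $L_1=O_\eta(1)$ codewords agree with a given word on $k+\eta n/2$ points. This gives (a). It also shows that the set $\mathcal L$ of pairs of codewords that agree with $[f,g]$ on more than $k+\eta n/2$ points has size at most $L_1^2$.

Suppose $f+zg$ agrees with $Q_0+zQ_1$ on $k+\eta n$ points for each of $h>2/\eta$ values of $z$. A point where $[f,g]\ne[Q_0,Q_1]$ is a point of agreement for at most one $z$. So $[Q_0,Q_1]$ agrees with $[f,g]$ on at least $k+\eta n-n/h$ points, and it lies in $\mathcal L$.

For each $z$ with $\Delta(f+zg,\mathcal C)\le\delta$ choose a nearby codeword $P_z$, which witnesses that $z$ is exceptional if it is. Apply Proposition~\ref{prop:curves} with $d=2$ and the vectors $(1,z)$. By the previous paragraph, for all but $L_2=O_\eta(1)$ of these $z$ we have $P_z=Q_0+zQ_1$ with $[Q_0,Q_1]\in\mathcal L$. In case (c) the set $\mathcal L$ is empty, which proves (c). If such a $z$ is exceptional, then $f+zg=Q_0+zQ_1$ at some point where $[f,g]\ne[Q_0,Q_1]$. The pair and the point determine $z$. So there are at most $L_1^2n+L_2$ exceptional values, which proves (b).

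For the first item we use the quantitative form of Linnik's theorem \cite[Corollary 18.8]{IK}.
\begin{framed}
\noindent There are absolute constants $A_1,c_1>0$ such that $\psi(x;n,1)\ge c_1x/(\varphi(n)\sqrt n)$ for all large $n$ and all $x\ge n^{A_1}$.
\end{framed}
\noindent Proper prime powers contribute $O(\sqrt x)$ to $\psi$. So for fixed $A\ge\max\{A_1,4,B+3\}$ and large $n$, there are at least $n^{A-2}\ge n^{B+1}$ primes $p\le n^A$ with $p\equiv1\pmod n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
We use the partition arguments of \cite{AGL,CZ}. Put $K=k/n+\beta+\eps$. For $I\subseteq\{0,\dots,\ell\}$ let $\mathrm{wt}(I)=\E_x(|T(x)\cap I|-1)_+$. If the theorem fails, the full set has weight at least $\ell K$. Choose a minimal $I$ with $|I|\ge2$ and $\mathrm{wt}(I)\ge(|I|-1)K$. Partition $I$ into $r+1\ge2$ nonempty parts, and let $t(x)$ count the parts that meet $T(x)$. Subtracting the weights of the parts from $\mathrm{wt}(I)$ and using minimality gives
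\begin{equation}\label{eq:partition}
\E_x(t(x)-1)_+\ge rK .
\end{equation}

Use the configuration $(U_T)_{T\subseteq I}$ with $d=1$ and all $v_i=1$. It is defined over $\mathbb Q$, and we let $\mathcal K$ consist of it alone. Let $\tau(j)=T(\omega^j)\cap I$, with distribution $\nu$. Let $V$ be a subspace of dimension $r\ge1$. The coordinates $y_i$, $i\in I$, are points of $V^*$ that span it affinely. For $T\ne\emptyset$, the number $r-\dim(V\cap U_T)$ is the affine dimension of $\{y_i:i\in T\}$. Choose a chain of affine flats of dimensions $0,\dots,r$ spanned by these points, and partition $I$ by the first flat that contains $y_i$. Points from different parts are affinely independent. So \eqref{eq:partition} gives $\lambda(\nu)\ge K$, and hence $\Lambda_s(\tau)\ge K-\beta=k/n+\eps$.

Let $s$ be a common multiple of the integers given by Proposition~\ref{prop:complex}, with $\eps/2$, for the finitely many $I$. Then complex solutions have degree at least $k+\eps n/2$. Since the $P_i$ are distinct, $(P_i)_{i\in I}\bmod\mathcal V$ is a solution of degree at most $k-1$. This contradicts Proposition~\ref{prop:lift} with $\eps/2$.
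\end{proof}

\step{Finding a Period.}
We now work towards Proposition~\ref{prop:complex}. Write $y=\operatorname{Im}z$. An entire function has \emph{width} $\theta$ if it is $O(e^{\pi\theta|y|})$, and it is \emph{normalized} if the implied constant is $1$. Let $\PW(\theta)$ be the space of $L^2$ functions with spectrum in $[-\theta/2,\theta/2]$. These have width $\theta$. For $\theta\le1$, restriction to $\Z$ identifies $\PW(\theta)$ with the sequences in $\ell^2(\Z)$ whose spectrum lies in that arc.

We use three classical facts \cite{Lev}. First, by Jensen's formula, the zeros in $[-N,N]$ of a nonzero function $u$ of width $\theta$ cannot have asymptotic density greater than $\theta$. Second, $\int_{\mathbb R}\bigl|\log|u(t)|\bigr|(1+t^2)^{-1}dt$ is finite for such $u$, so
\begin{equation}\label{eq:log}
\int_{-N}^N\bigl|\log|u(t)|\bigr|\,dt=o(N^2).
\end{equation}
Third, by Titchmarsh's theorem, the largest point of the spectrum is additive under products of nonzero Paley--Wiener functions.

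The next lemma says that an excess of zeros on an interval makes a function small on the whole interval, including its ends.

\begin{lemma}\label{lem:small}
Let $0<\theta<\theta'$. There is a $c>0$ with the following property. Let $u_j$ be normalized of width $\theta$, and let $N_j\to\infty$. Suppose that for every interval $J\subseteq[-1,1]$, the function $u_j$ has at least $\theta'N_j|J|-o(N_j)$ zeros in $N_jJ$, with multiplicity. Then $\max_{[-N_j,N_j]}|u_j|\le e^{-cN_j}$ for all large $j$.
\end{lemma}

\begin{proof}
The functions $v_j(z)=N_j^{-1}\log|u_j(N_jz)|$ are subharmonic and at most $\pi\theta|y|$. By \cite[Theorem 4.1.9]{Hor}, every subsequence has a further subsequence that either tends to $-\infty$ locally uniformly, or converges in $L^1_{\rm loc}$ to a subharmonic $v$ with $\limsup\max_{[-1,1]}v_j\le\max_{[-1,1]}v$. So it suffices to bound such a $v$ on $[-1,1]$ by a negative constant that depends only on $\theta,\theta'$.

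The Riesz measure of $v$ is at least $\theta'$ times Lebesgue measure on $(-1,1)$. Hence
\[
v-\pi\theta'|y|+\pi(\theta'-\theta)\operatorname{Re}\sqrt{1-z^2}
\]
is subharmonic off the rays $(-\infty,-1]$ and $[1,\infty)$. It is at most $\pi(\theta'-\theta)(\operatorname{Re}\sqrt{1-z^2}-|y|)$, which is bounded above and tends to $0$ on the rays. By the Phragm\'en--Lindel\"of principle it is nonpositive.

Now $\operatorname{Re}\sqrt{1-z^2}$ is nonnegative, and it is at least $\sqrt{|y|/2}$ when $|\operatorname{Re}z|\le1$. Average over a circle of radius $a\le1$ about $t\in[-1,1]$. The half of it that faces the origin lies in this strip, so
\[
v(t)\le\pi\theta'a-\pi(\theta'-\theta)\sqrt a/5 .
\]
This is negative for small $a$.
\end{proof}

For a sequence $\tau\in[R]^\Z$, let $H_\tau(\rho)$ be the space of $F\in\PW(\rho)^m$ with $F(x)\in U_{\tau(x)}$ for all $x\in\Z$.

\begin{proposition}\label{prop:period}
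Fix a complex configuration, and let $\tau$ be a stationary ergodic random sequence. Suppose that $H_\tau(\rho_0)\ne0$ with positive probability, where $\rho_0<1$. Then there are $r,s\ge1$ such that, almost surely, some $s$-periodic sequence $\Gamma(x)$ of $r$-dimensional subspaces satisfies
\[
\lim_{N\to\infty}\frac1N\sum_{0\le x<N}\bigl(r-\dim(\Gamma(x)\cap U_{\tau(x)})\bigr)\le r\rho_0 .
\]
\end{proposition}

\begin{proof}
The projection onto $H_\tau(\rho)$ is the strong limit of the powers of a product of two projections, so it is measurable in $\tau$. Applying it to the standard basis gives a countable measurable family with dense span. This lets us make all choices below measurably.

Let $r(\rho)$ be the rank of $H_\tau(\rho)$ over the field of meromorphic functions. By ergodicity it is almost surely constant. Define $H^*_\tau(\rho)$ and $r^*(\rho)$ in the same way from the annihilators of the $U_i$. We call an entire row vector $G$ \emph{dual} if $G(x)$ annihilates $U_{\tau(x)}$ for all $x\in\Z$.

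\medskip\noindent\emph{Step 1: a rank inequality.} We claim that
\begin{equation}\label{eq:rank}
r(\rho')+r^*(1-\rho)\ge m\qquad(0<\rho<\rho'<1).
\end{equation}
For a shift-equivariant measurable family of closed subspaces of $\ell^2(\Z)^m$, with projections $P_\tau$, the von Neumann dimension is $\E\sum_a\|P_\tau e_{0,a}\|^2$. Here $e_{0,1},\dots,e_{0,m}$ are the basis vectors at the origin. This dimension satisfies rank--nullity for bounded equivariant operators, with the closure of the image. Indeed, if $W$ is the partial isometry in the polar decomposition, stationarity gives $\E\sum_a\|We_{0,a}\|^2=\E\sum_a\|W^*e_{0,a}\|^2$.

Let $h(\rho)$ and $h^*(\rho)$ be the dimensions of $H_\tau(\rho)$ and $H^*_\tau(\rho)$. Project $\PW(\rho)^m$, of dimension $m\rho$, into $\bigoplus_xU_{\tau(x)}^\perp$. The kernel is $H_\tau(\rho)$. The orthogonal complement of the image consists of the sequences in the target with spectrum in the complementary arc. The map $G(x)\mapsto(-1)^x\overline{G(x)}$ identifies it with $H_\tau^*(1-\rho)$. Therefore
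\begin{equation}\label{eq:index}
m\rho-h(\rho)+h^*(1-\rho)=\E\operatorname{codim}U_{\tau(0)} .
\end{equation}

Next we show that $h(\rho')-h(\rho)\le r(\rho')(\rho'-\rho)$. We may assume $r(\rho')>0$. Multiplying by exponentials, take the two spectra to be $[0,\rho]$ and $[0,\rho']$. Choose $r(\rho')$ independent elements of $H_\tau(\rho')$. Among their maximal minors choose one, $D$, whose spectrum reaches furthest to the right, and let $I$ be its set of rows. By Cramer's rule, the coordinates of any $F\in H_\tau(\rho')$ satisfy $DF_a=\sum_{b\in I}D_{ab}F_b$, where each $D_{ab}$ is zero or a maximal minor up to sign. By Titchmarsh's theorem, if the $F_b$ with $b\in I$ have spectrum in $[0,\rho]$, then so does $F$. So the map that sends $F$ to the part of $(F_b)_{b\in I}$ with spectrum in $[\rho,\rho']$ has kernel $H_\tau(\rho)$. For fixed $I$ this is a shift-invariant event, so one $I$ works almost surely. Rank--nullity gives the inequality.

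In the same way, $h^*(1-\rho)-h^*(1-\rho')\le r^*(1-\rho)(\rho'-\rho)$. By \eqref{eq:index} the two left sides add up to $m(\rho'-\rho)$. This proves \eqref{eq:rank}.

\medskip\noindent\emph{Step 2: the curve $\Gamma$.} Let $\mu=\inf\{\rho>0:r(\rho)>0\}\le\rho_0$, and let $r\ge1$ be the limit of $r(\rho)$ as $\rho\downarrow\mu$. Choose $\alpha>0$ with $\mu+2\alpha<1$ and $r(\mu+2\alpha)=r$. Let $0<\kappa<\alpha/(2m)$. Almost surely we can choose three families of normalized vectors, each independent over the meromorphic functions:
\begin{itemize}
\item $F_1,\dots,F_r\in H_\tau(\mu+\kappa)$;
\item dual vectors $G_1,\dots,G_{m-r}$ of width $1-\mu-\alpha$;
\item dual vectors $E_1,\dots,E_m$ of width $1-\mu+\kappa$.
\end{itemize}
The last two come from \eqref{eq:rank}, except that for $\mu=0$ we take the $E_a$ to be the coordinate vectors times $\sin\pi z$.

Let $\Gamma_\tau(z)$ be the span of $F_1,\dots,F_r$ at $z$. It is a holomorphic map to the Grassmannian. It is also the span of all of $H_\tau(\mu+2\alpha)$. So it does not depend on $\kappa$ or on our choices, and shifting $\tau$ translates it. Put
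\[
\gamma_\tau=F_1\wedge\dots\wedge F_r,\qquad c_\tau(x)=r-\dim(\Gamma_\tau(x)\cap U_{\tau(x)}).
\]
By \eqref{eq:order}, the ergodic theorem and Jensen's formula, $\E c_\tau(0)\le r(\mu+\kappa)$. Since $\kappa$ can be arbitrarily small, $\E c_\tau(0)\le r\rho_0$. It remains to prove that $\Gamma_\tau$ is periodic. We fix $\kappa$, and we may assume $r<m$.

\medskip\noindent\emph{Step 3: comparing two sequences.} Each product $G_aF_b$ vanishes on $\Z$ and has width less than $1$, so it is zero. Thus the $G_a(z)$ span the annihilator of $\Gamma_\tau(z)$ outside a discrete set. Let $W_\tau$ be the matrix whose rows are the linear forms $G_a\wedge E_{b_2}\wedge\dots\wedge E_{b_r}$ on $\bigwedge^r\CC^m$. It always kills the line $\bigwedge^r\Gamma_\tau(z)$, and outside a discrete set this line is its kernel. For two sequences $\tau,\tau'$ put
\[
u=W_\tau\gamma_{\tau'} .
\]
Then $u\equiv0$ exactly when $\Gamma_\tau=\Gamma_{\tau'}$. The entries of $u$ are normalized of width
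\[
\theta=(1-\mu-\alpha)+(r-1)(1-\mu+\kappa)+r(\mu+\kappa)=r-\alpha+(2r-1)\kappa<r .
\]
Near an integer $x$, each entry has the form $\det(\mathsf G\mathsf B)\det\mathsf T$. Here the rows of $\mathsf G$ are dual for $\tau$, and $\mathsf B\mathsf T$ is the factorization in \eqref{eq:order} for $\tau'$. Hence
\begin{equation}\label{eq:zeros}
\operatorname{ord}_xu\ge\dim(\Gamma_{\tau'}(x)\cap U_{\tau(x)})+c_{\tau'}(x).
\end{equation}

Measure the distance between subspaces by the sine of the angle between their Pl\"ucker lines, and let $|u|$ be the largest modulus of an entry. Let $D_\tau$ be a minor of $W_\tau$ of size $\binom mr-1$ that is not identically zero. The entries of $W_\tau$ are bounded by $1$ on $\mathbb R$, so $|D_\tau|$ bounds its singular value of that index from below, up to a constant. This gives
\begin{equation}\label{eq:dist}
|D_\tau(t)|\,\|\gamma_{\tau'}(t)\|\,\operatorname{dist}(\Gamma_\tau(t),\Gamma_{\tau'}(t))\le C_m|u(t)|\qquad(t\in\mathbb R).
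\end{equation}

\medskip\noindent\emph{Step 4: finiteness.} Put $\theta'=(r+\theta)/2$ and $\eps_0=(r-\theta)/(8r)$, and take $c$ from Lemma~\ref{lem:small}. Given $a>0$ and $0<a'<1/2$, call $x\in\Z$ \emph{good} for $\tau$ if:
\begin{itemize}
\item every $V$ within distance $3a$ of $\Gamma_\tau(x)$ has $\dim(V\cap U_i)\le\dim(\Gamma_\tau(x)\cap U_i)$ for all $i$;
\item $\Gamma_\tau(t)$ is within distance $a$ of $\Gamma_\tau(x)$ for all real $t$ with $|t-x|\le a'$.
\end{itemize}
Intersection dimensions are upper semicontinuous and $\Gamma_\tau$ is continuous. So we can choose $a$, and then $a'$, such that $0$ is good with probability at least $1-\eps_0$. By Egorov's theorem there is an event $\Omega$ of positive probability on which two things hold uniformly. The forward and backward ergodic averages of $c_\tau$ and of the indicator of good integers converge, and \eqref{eq:log} holds for $D_\tau$ and for $\|\gamma_\tau\|$.

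We claim that $\Gamma_\tau$ takes only finitely many values on $\Omega$. If not, choose $\tau_j\in\Omega$ with distinct curves. By Montel's theorem we may assume that $\gamma_{\tau_j}$ converges locally uniformly. Then
\[
u_j=W_{\tau_j}\gamma_{\tau_{j+1}}=W_{\tau_j}(\gamma_{\tau_{j+1}}-\gamma_{\tau_j})
\]
is not identically zero, but it tends to zero locally uniformly. By continuity, for large $j$ there is an $N_j$ with
\begin{equation}\label{eq:scale}
\max_{[-N_j,N_j]}|u_j|=e^{-cN_j/2},
\end{equation}
and $N_j\to\infty$.

By \eqref{eq:log}, we have $|D_{\tau_j}|\,\|\gamma_{\tau_{j+1}}\|\ge e^{-cN_j/4}$ on $[-N_j,N_j]$ outside a set of measure $o(N_j)$. By \eqref{eq:dist} and \eqref{eq:scale}, the two curves are within distance $a$ outside that set. So at all but $o(N_j)$ of the integers $x\in[-N_j,N_j]$ that are good for both sequences, the curves are within distance $3a$. At such an $x$, goodness and \eqref{eq:zeros} give
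\[
\operatorname{ord}_xu_j\ge r-c_{\tau_j}(x)+c_{\tau_{j+1}}(x).
\]
The right side is at most $2r$, and its average over all integers in $N_jJ$ tends to $r$. So $u_j$ has at least $(r-4r\eps_0)N_j|J|-o(N_j)$ zeros in $N_jJ$, and $r-4r\eps_0=\theta'$. Lemma~\ref{lem:small}, applied to each entry, contradicts \eqref{eq:scale}. This proves the claim.

Some curve therefore occurs with positive probability. All its integer translates have the same probability, so there are finitely many of them, and the curve has an integer period $s$. By ergodicity, $\Gamma_\tau$ is almost surely one of these translates.
\end{proof}

\step{Passing to the Limit.}
A Galois conjugation makes short arcs of the circle sample each coset fairly. This connects Proposition~\ref{prop:period} with the numbers $\Lambda_s$.

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
Suppose the statement fails for $s=1!,2!,3!,\dots$, and take a counterexample $(n,\omega,\mathcal U,\tau,F)$ for each. Along a subsequence, $\deg F/n\to\rho$ and $\Lambda_s(\tau)\to\Lambda_s^\infty$ for every fixed $s$. By monotonicity, $1\ge\Lambda_s^\infty\ge\rho+\eps$ for all $s$. We modify each counterexample in two ways.

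\medskip\noindent\emph{Choosing a conjugate.} Let $\zeta$ be a random primitive $d$th root of unity, $d\ge2$. The product of $|1-\zeta|$ over these roots is $\Phi_d(1)\ge1$. So the nonnegative variable $\log(2/|1-\zeta|)$ has mean at most $\log2$. Markov's inequality, at the threshold $2/|1-\zeta|=\sqrt N$, gives
\[
\E\Bigl|\frac1N\sum_{t<N}\zeta^t\Bigr|^2\le\frac{2\log2}{\log N}+\frac1N\le\frac3{\log N}.
\]
Let $\nu^N_{s,j}$ be the empirical distribution of $\tau(j+st)$ for $0\le t<N$. Replace $\tau(j)$ by $\tau(aj)$, where $a$ is a random unit modulo $n$. This does not change any $\Lambda_s$. Expand the indicators of the $R$ symbols in characters. The characters that are trivial on $s(\Z/n)$ give $\nu_{s,j}$, and the estimate above applies to all the others. By Parseval's identity, $\E_a\E_j\|\nu^N_{s,j}-\nu_{s,j}\|_2^2\le3/\log N$.

Fix integers $N_i$ with $3/\log N_i\le4^{-i}$. Summing with weights $2^{i-s}$, we find one $a$ for which
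\[
\E_j\|\nu^{N_i}_{s,j}-\nu_{s,j}\|_2^2\le2^{s-i}\qquad\text{for all }s,i\ge1 .
\]
Apply an automorphism of $\CC$ that takes $\omega^a$ to $e^{2\pi\mathrm i/n}$, and then a linear change of coordinates. We may thus assume that these estimates hold, that $\omega=e^{2\pi\mathrm i/n}$, and that $\mathcal U\in\mathcal K$.

For a sequence $\tau$, put $\Theta_{s,i}(\tau)=\frac1s\sum_{0\le l<s}\lambda(\nu^{N_i}_{s,l})$. This depends on finitely many terms. Any $s$ consecutive integers cover the cosets of $s(\Z/n)$ evenly. So for a uniformly random shift of our pattern,
\begin{equation}\label{eq:local}
\E\,|\Theta_{s,i}-\Lambda_s|\le\sqrt{R\,2^{s-i}} .
\end{equation}

\medskip\noindent\emph{Flattening the solution.} Let $t=\lceil\eps n/4\rceil$. Since $\deg F<(1-\eps)n$, the vector $F$ is nonzero at $t$ or more points of $\mathcal D$. So the polynomials $E$ of degree less than $t$ with $\|E(x)F(x)\|\le1$ on $\mathcal D$ form a compact convex set. At an extreme point, equality holds at $t$ or more points. Otherwise we could add and subtract a small polynomial that vanishes at all points of equality. Replace $F$ by $EF$. Its degree grows by at most $\eps n/4$.

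\medskip\noindent\emph{The limit.} Consider the law of $(\tau(j+x),F(\omega^{j+x}))_{x\in\Z}$ for uniform $j$. Along a subsequence these laws converge weakly to the law of a stationary sequence $(\tau(x),\Psi(x))$, and the configurations converge to some $\mathcal U\in\mathcal K$. We have $\|\Psi(0)\|=1$ with probability at least $\eps/4$.

Every point in the support of the limit is a coordinatewise limit of points in the earlier supports. Hence $\Psi(x)\in U_{\tau(x)}$. Multiply these sequences by $\sin(\pi\eps x/4)/x$. They then converge in $\ell^2$, and the limit has spectrum in an arc of length $\rho+\eps/2<1$. After multiplying by an exponential, we see that $H_\tau(\rho+\eps/2)\ne0$ with positive probability.

Inequality \eqref{eq:local} passes to the limit. So almost surely $\Theta_{s,i}\to\Lambda_s^\infty\ge\rho+\eps$ as $i\to\infty$, for every $s$. Some ergodic component of the law of $\tau$ has both of these properties. Apply Proposition~\ref{prop:period} to it, and test $\lambda(\nu^{N_i}_{s,l})$ with $V=\Gamma(l)$. This gives $\lim_i\Theta_{s,i}\le\rho+\eps/2$ for some $s$, a contradiction.
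\end{proof}

\step{Compressing a Solution.}
We turn to Proposition~\ref{prop:lift}. The first lemma is the interpolation method of \cite{BCPZZ}, in a vector form like that of \cite{YZ}. What matters is that its coefficients depend on $X$ only through $X^n$ and the factors $X^j$, so that it has boundedly many of them.

A \emph{local condition} on $\F[X]^N$ is a basis $\phi_1,\dots,\phi_N$ of linear forms on $\F^N$, together with integers $0\le\ell_i\le m$. A vector $q$ satisfies it at $x$ if $\operatorname{ord}_x\phi_i(q)\ge\ell_i$ for all $i$. Its \emph{size} is $\sum\ell_i$. We write $q^{[j]}$ for the $j$th Hasse derivative.

\begin{lemma}\label{lem:interp}
For all $N,m,R$ and $\eps>0$ there is a $b$ with the following property. Let $\mathcal D\subset\F^\times$ be a subgroup of order $n$, and fix $R$ local conditions. Then there is a nonzero polynomial $Q(Z,(Y_{ij})_{i\le N,\,0\le j\le b})$ of degree at most $b$ such that
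\[
Q\bigl(X^n,(X^jq_i^{[j]})_{i,j}\bigr)=0
\]
whenever $q$ satisfies one of the conditions, of size $c_x$, at each $x\in\mathcal D$, and $\deg q_i\le e_i$ for some $e_i\ge0$ with $\sum e_i\le\sum c_x-\eps n$.
\end{lemma}

\begin{proof}
Fix $0<\kappa<\min\{1,\eps\}/(4+2Nm)$. We take $J$ large and then $D$ large, independently of $n$ and $\F$. Call $Y_{ij}$ \emph{low} if $j<m$, and \emph{high}, of weight $j$, if $m\le j\le J$. There are $K=N(J-m+1)$ high variables. Put
\[
H=\lfloor\kappa D/(Nm^2)\rfloor,\qquad W=KD/\log J .
\]
Let $\mathsf N(W)$ count the monomials of weight at most $W$ in the high variables. For fixed $J$ it is asymptotic to a constant times $W^K$. Let $\mathcal Q$ be spanned by the monomials in which $Z$ and each low variable have exponent less than $H$, and whose high part has weight at most $W$ and degree at most $(1+\kappa)D$ in each row $i$.

The coordinates of a uniform point of the simplex $\{y_{ij}\ge0,\ \sum jy_{ij}\le W\}$ are negatively correlated, and $y_{ij}$ has mean and standard deviation at most $W/(jK)$. So each row sum has mean at most $D(1+1/\log J)$ and variance at most $2D^2/\log^2J$. By Chebyshev's inequality, for large $J$ and then large $D$,
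\[
\dim\mathcal Q\ge H^{Nm+1}\,\mathsf N(W)/2 .
\]

Fix a condition of size $c\ge1$, and put $M=\lfloor(c-2\kappa)D\rfloor$. Change coordinates to the $\phi_i$. This preserves the weight of the high part and the total degree of the low part. Near $x\in\mathcal D$ write $X=x/(1+u)$, so that $Z=(1+u)^{-n}$. If $q_i$ vanishes to order $\ell_i$ at $x$, then $\sum_jY_{ij}z^j=q_i(X(1+z))$ is divisible by $(z-u)^{\ell_i}$. Reducing modulo this polynomial gives, for $a<\ell_i$,
\[
Y_{ia}=\sum_{j=\ell_i}^Jn_{iaj}\,u^{j-a}Y_{ij}+u^{J-m}E_{ia},
\]
where the $n_{iaj}$ are fixed integers and $E_{ia}\in\F[[u]]$.

Substitute these expressions into $Q$, treating the $c$ quantities $E_{ia}$ as new variables, and require that the result vanish modulo $u^M$. This requirement does not depend on $x$. In a term of $u$-degree less than $M$, each $E_{ia}$ has exponent at most $M/(J-m)$. The remaining $Nm-c$ low variables have exponents less than $NmH$. The high part has weight at most $W+M+Nm^2H\le W+(c-\kappa)D$. So we impose at most
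\[
M\Bigl(1+\frac M{J-m}\Bigr)^c(NmH)^{Nm-c}\,\mathsf N\bigl(W+(c-\kappa)D\bigr)
\]
linear equations. As $D\to\infty$, the ratio of this number to $\dim\mathcal Q$ has upper limit at most
\[
O_{N,m,\kappa}(J^{-c})\Bigl(1+\frac{(c-\kappa)\log J}K\Bigr)^K=O_{N,m,\kappa}(J^{-\kappa}).
\]
For large $J$ this is less than $1/R$. So some nonzero $Q\in\mathcal Q$ meets the requirements of all the conditions.

For $q$ as in the statement, the resulting polynomial in $X$ has at least $D(\sum c_x-3\kappa n)$ zeros. Its degree is at most $\kappa Dn+(1+2\kappa)D\sum e_i$. This is smaller, by the choice of $\kappa$ and because $\sum e_i\le Nmn$. So the polynomial is zero. Take $b$ to bound both $J$ and the degrees in $\mathcal Q$.
\end{proof}

We recall some facts about submodules of $\F[X]^N$ \cite[Chapter 6]{Kai}. A basis is \emph{reduced} if its leading coefficient vectors are independent. Reduced bases exist, and they satisfy $\deg\sum a_ib_i=\max(\deg a_i+\deg b_i)$. Their degrees depend only on the module and add up to the degree of the wedge of the basis. For a module of full rank this sum is the codimension. Such a module also has a reduced basis in \emph{Popov form}. After a permutation of the coordinates, the $i$th coordinate of every vector of that basis has degree at most that of the $i$th vector.

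From now on, implied constants depend only on the algebraic family and $\eps$. Call an integer polynomial \emph{small} if it has $O(1)$ variables, degree $n^{O(1)}$ and coefficients of size at most $\exp(n^{O(1)})$. A product of $n^{O(1)}$ small polynomials in the same variables is small, and so is a determinant of size $n^{O(1)}$ with such entries.

\begin{lemma}\label{lem:template}
For large $n$ there is a list of $O(n)$ \emph{templates} $(r,e,\hat\gamma)$ with the following property. Each $\hat\gamma(\xi;X)$ is a vector of $\binom mr$ small polynomials, of degree at most $e$ in $X$. Let $\F$ be algebraically closed of characteristic greater than $n^2$, and suppose that $\tau$ has a solution of degree at most $k$. Then for some template and some $\xi$ over $\F$, the vector $\hat\gamma(\xi;x)$ is, for every $x\in\F$, a nonzero Pl\"ucker vector of an $r$-dimensional subspace $\Gamma(x)$, and
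\begin{equation}\label{eq:witness}
e+\sum_{j\in\Z/n}\bigl(r-\dim(\Gamma(\omega^j)\cap U_{\tau(j)})\bigr)\le r\lfloor k+\eps n\rfloor .
\end{equation}
\end{lemma}

\begin{proof}
The solutions and $0$ form a module of full rank. Take a reduced basis $b_1,\dots,b_m$ with degrees $d_1\le\dots\le d_m$. Then $d_1\le k$ and $\sum d_i=\sum_j\operatorname{codim}U_{\tau(j)}\le mn$. Let $r$ be the first index with $d_{r+1}-d_r\ge\eps n/m$, or $r=m$ if there is none. Then $d_r\le\lfloor k+\eps n\rfloor$.

Divide $b_1\wedge\dots\wedge b_r$ by the greatest common divisor of its coordinates. Call the result $\gamma$, and its degree $e\le mn$. Then \eqref{eq:witness} follows from \eqref{eq:order}. It remains to describe $\gamma$ by a template, up to a scalar. If $r=m$ we take $\hat\gamma=1$. Assume $r<m$ and put $N=\binom mr$.

\medskip\noindent\emph{A differential equation.} The wedges $b_I=\bigwedge_{i\in I}b_i$ with $|I|=m-r$ form a reduced basis of a module $\mathcal N\subseteq\F[X]^N$. Let $e_1\le\dots\le e_N$ be their degrees. The largest belongs to $I=\{r+1,\dots,m\}$, and $e_N-e_{N-1}=d_{r+1}-d_r$. All the other $b_I$ lie in the hyperplane
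\[
\mathcal H=\{q\in\F(X)^N:\ q\wedge\gamma=0\}.
\]
For each $U_i$, extend a basis of it to a basis of $\F^m$. In the induced basis of $\bigwedge^{m-r}\F^m$ for $U_{\tau(j)}$, each coordinate of an element of $\mathcal N$ vanishes at $\omega^j$ at least once for each factor from outside $U_{\tau(j)}$. This gives $R$ local conditions. Their sizes, summed over $j$, equal $\binom{m-1}{m-r-1}\sum d_i=\sum e_i$.

The first $N-1$ vectors of a Popov basis of $\mathcal N$ have degree less than $e_N$, so they form a basis of $\mathcal H$ over $\F(X)$. Their coordinates have degrees at most $e_1,\dots,e_{N-1},e_{N-1}$, in some order. These bounds add up to at most $\sum e_i-\eps n/m$. Take $b$ and $Q$ from Lemma~\ref{lem:interp}, with $\eps/(2m)$. For large $n$, the equation $Q=0$ holds for every combination of these $N-1$ vectors whose coefficients are polynomials of degree at most $b$.

The derivatives of orders $0,\dots,b$ of such a polynomial are related to its coefficients by an invertible matrix over $\F(X)$. Since $\F$ is infinite, they range over a Zariski dense subset of $\F(X)^{b+1}$. By the product rule, $Q=0$ therefore holds on all of $\mathcal H$.

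Number the coordinates so that $q\wedge\gamma=\sum\pm\gamma_iq_i$ with $\gamma_1\ne0$. Any polynomials $a_2,\dots,a_N$ of degree at most $b$ determine a rational function $g$ with $(g,a_2,\dots,a_N)\in\mathcal H$. By the same density, substituting generic $a_i$ into $Q$ leaves a nonzero equation for $g$. Choose $N-1$ generic tuples that are independent over $\F(X)$. We obtain a basis $q^{(1)},\dots,q^{(N-1)}$ of $\mathcal H$. The first coordinate $g$ of each of these vectors satisfies a nonzero equation
\[
P(X,g,g',\dots,g^{(b)})=0,
\]
where $P$ is a polynomial of degree $O(1)$ in $X,X^n,Y_0,\dots,Y_b$.

\medskip\noindent\emph{Recovering the derivatives.} Among such equations for $g$, choose one of least total degree in the $Y_j$. Let $Y_h$ be the last variable in it, and let $S=\partial P/\partial Y_h$. The characteristic is large, so $S\ne0$. By minimality, $S$ does not vanish on $g$. Define derivations
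\[
\mathcal X_0=\partial_X+\sum_{j<h}Y_{j+1}\partial_{Y_j},\qquad \mathcal X=S\mathcal X_0-(\mathcal X_0P)\,\partial_{Y_h}.
\]
Along $g$, differentiation acts as $\mathcal X/S$. So $g^{(j)}$ is the value of $R_j/S^{2j}$ at $(X,g,\dots,g^{(h)})$, where
\[
R_0=Y_0,\qquad R_{j+1}=S\,\mathcal XR_j-2jR_j\,\mathcal XS .
\]
Regard the $O(1)$ coefficients of $P$ as variables. For $j=O(n)$, each step adds $O(n)$ to the degree and multiplies the sum of the absolute values of the coefficients by $n^{O(1)}$. So these $R_j$ are small.

\medskip\noindent\emph{Recovering $\gamma$.} Choose $x_0\in\F$ where $\gamma_1$ and the $N-1$ functions $S(X,g,\dots,g^{(h)})$ are nonzero. For an unknown polynomial vector $\tilde\gamma$ of degree at most $e$, require that the derivatives of orders $0,\dots,2e+b$ of each $q^{(l)}\wedge\tilde\gamma$ vanish at $x_0$. The product $\gamma_1(q^{(l)}\wedge\tilde\gamma)$ is a polynomial of degree at most $2e+b$, which is less than the characteristic. So it must be zero, and $\tilde\gamma$ is proportional to $\gamma$ over $\F(X)$. Since $\gamma$ has degree $e$ and coprime coordinates, this linear system has solution space $\F\gamma$.

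Multiply the equations for each $q^{(l)}$ by the corresponding $S^{2(2e+b)}$. The matrix of the system, say $\mathsf M$, then has small entries. Their variables are $x_0$, the coefficients of the polynomials $a_i$ and $P$, and the initial values $g(x_0),\dots,g^{(h)}(x_0)$ for each $l$. Its rank $t$ is one less than its number of columns.

As in \cite{GR}, multiply $\mathsf M$ on the left by $(y^{ij})_{1\le i\le t,\,j}$. The rank stays $t$ for all but finitely many $y$. Indeed, take a basis of the column space whose last nonzero entries are in distinct positions; the resulting $t\times t$ determinant has a unique term of highest degree in $y$. The signed maximal minors of the product are then the coefficients of a nonzero multiple of $\gamma$. They are small polynomials in $y$ and the variables above, which together form $\xi$. These polynomials depend only on $n,r,e$, the numbering of the coordinates and the orders $h$. This leaves $O(n)$ templates.
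\end{proof}

\step{Counting the Bad Primes.}
In place of the resultant used in \cite{Kam}, we need the arithmetic Nullstellensatz of Krick, Pardo and Sombra \cite[Theorem 1]{KPS}.

\begin{framed}
\noindent Let $f_1,\dots,f_S\in\Z[x_1,\dots,x_t]$ have no common zero in $\CC^t$. Suppose they have degree at most $d$ and coefficients of absolute value at most $e^H$. Then the ideal they generate in $\Z[x_1,\dots,x_t]$ contains an integer $a\ne0$ with
\[
\log|a|\le4t(t+1)d^t\bigl(H+\log S+(t+7)\log(t+1)\,d\bigr).
\]
\end{framed}

\noindent The bound is logarithmic in the number of equations. This allows one system to handle all patterns at once.

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
In characteristic zero, the field generated by the data embeds in $\CC$. For bounded $n$ there are finitely many patterns, and the ordinary Nullstellensatz excludes finitely many primes. So assume that $n$ is large, exclude the primes up to $n^2$, and pass to an algebraic closure.

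Fix $k$ and a template $(r,e,\hat\gamma)$, and put $k'=\lfloor k+\eps n\rfloor$. Consider pairs consisting of a pattern $\tau$ and integers $0\le c_j\le r$ with $e+\sum_jc_j\le rk'$. Call such a pair \emph{forbidden} if $\tau$ has no complex solution of degree at most $k'$, for any admissible $v$ and any $\omega$ of order $n$.

We write a system in $O(1)$ variables: $\xi$, $v$, $\omega$, the coefficients of a linear form $\phi$, and one more variable $u$. Its conditions are:
\begin{enumerate}
\item[(i)] $\Phi_n(\omega)=0$, and $\hat\gamma(\xi;X)$ satisfies the Pl\"ucker relations identically in $X$;
\item[(ii)] $u\,\mathfrak d(v)\prod_{0\le j<n}\phi(\hat\gamma(\xi;\omega^j))=1$;
\item[(iii)] for some forbidden pair and all $j$, the matrix $M_{\tau(j)}(v)$ has rank at most $c_j$ on the subspace with Pl\"ucker vector $\hat\gamma(\xi;\omega^j)$.
\end{enumerate}
Conditions (i) and (ii) are given by small polynomials. A rank condition in (iii) says that contracting $\hat\gamma(\xi;\omega^j)$ with any $c_j+1$ rows of $M_{\tau(j)}(v)$ gives zero. Let $\mathcal P$ be the set of coordinates of all such contractions, over all $j$, all $R$ matrices and all choices of rows. It consists of $O(n)$ small polynomials. Each forbidden pair asks that a certain subset of $\mathcal P$ vanish. Over any field, (iii) is therefore equivalent to
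\[
\prod_{P\in\mathcal S}P=0\qquad\text{for every }\mathcal S\subseteq\mathcal P\text{ that meets each of these subsets.}
\]
To see this, test the set of members of $\mathcal P$ that do not vanish. So the whole system consists of $2^{O(n)}$ small polynomials.

The system has no complex zero. At such a zero, $\hat\gamma$ would define an $r$-dimensional subspace of $\CC(X)^m$. The polynomial vectors in that subspace have a reduced basis whose wedge is $\hat\gamma$ with its common factor removed. So those of degree at most $k'$ form a space of dimension at least $r(k'+1)-e>\sum c_j$. By (iii), the constraint at $\omega^j$ imposes at most $c_j$ linear equations on this space. A nonzero solution remains, and the pair is not forbidden.

The Nullstellensatz gives an integer $a\ne0$ in the ideal of the system with $\log|a|\le n^{O(1)}$. It has at most $n^{O(1)}$ prime factors. Exclude these primes, for each $k$ and each of the $O(n)$ templates.

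Now suppose that the proposition fails in characteristic $p>n^2$. Lemma~\ref{lem:template} gives a template, a value of $\xi$ and, by \eqref{eq:witness}, a forbidden pair for which (i) and (iii) hold. A generic $\phi$ lets us solve (ii). So the system has a zero in characteristic $p$, which forces $p\mid a$. Thus $p$ is one of the $n^{O(1)}$ excluded primes.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGG} O.~Alrabiah, R.~Goyal and V.~Guruswami. Combinatorial limitations of list-decoding Reed--Solomon codes. arXiv:2611.07607, 2026.
\bibitem{AGL} O.~Alrabiah, V.~Guruswami and R.~Li. Randomly punctured Reed--Solomon codes achieve list-decoding capacity over linear-sized fields. STOC 2024.
\bibitem{BCIKS} E.~Ben-Sasson, D.~Carmon, Y.~Ishai, S.~Kopparty and S.~Saraf. Proximity gaps for Reed--Solomon codes. Cryptology ePrint Archive, Paper 2020/654.
\bibitem{BSW} A.~Borichev, M.~Sodin and B.~Weiss. Spectra of stationary processes on $\Z$. arXiv:1701.03407, 2017.
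\bibitem{BCPZZ} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang and K.~Z.~Zheng. Algorithmic list decoding of Reed--Solomon codes up to capacity. arXiv:2609.08005, 2026.
\bibitem{BGM} J.~Brakensiek, S.~Gopi and V.~Makam. Generic Reed--Solomon codes achieve list-decoding capacity. STOC 2023.
\bibitem{Stwo} D.~Carmon, L.~Goldberg, U.~Hab\"ock, L.~Lerer, I.~Lesokhin, S.~Papini and S.~Samocha. S-two whitepaper. Cryptology ePrint Archive, Paper 2026/532.
\bibitem{CZ} Y.~Chen and Z.~Zhang. Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. STOC 2025.
\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{GR} A.~Gabizon and R.~Raz. Deterministic extractors for affine sources over large fields. \emph{Combinatorica} 28, 2008.
\bibitem{GG} R.~Goyal and V.~Guruswami. Optimal proximity gaps for subspace-design codes and (random) Reed--Solomon codes. ECCC Report 166, 2025.
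\bibitem{HKS} P.~Harsha, M.~Kumar and R.~Saptharishi. Reed--Solomon codes at capacity: algorithmic list-decoding and proximity gaps. arXiv:2610.08610, 2026.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{IK} H.~Iwaniec and E.~Kowalski. \emph{Analytic Number Theory}. AMS, 2004.
\bibitem{Jer} F.~G.~Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed--Solomon codes. arXiv:2609.05870, 2026.
\bibitem{Kai} T.~Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{Kal} O.~Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.
\bibitem{Kam} A.~Kambir\'e. Proximity gaps conjecture fails near capacity over prime fields. arXiv:2604.09724, 2026.
\bibitem{KKH} D.~Krachun, S.~Kazanin and U.~Hab\"ock. Failure of proximity gaps close to capacity. Cryptology ePrint Archive, Paper 2026/782.
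\bibitem{KPS} T.~Krick, L.~M.~Pardo and M.~Sombra. Sharp estimates for the arithmetic Nullstellensatz. \emph{Duke Math. J.} 109, 2001.
\bibitem{Lev} B.~Ya.~Levin. \emph{Lectures on Entire Functions}. AMS, 1996.
\bibitem{YZ} C.~Yuan and R.~Zhu. Explicit Reed--Solomon codes over prime fields of linear size for list decoding up to capacity. arXiv:2612.20746, 2026.
\end{thebibliography}

\end{document}
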